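# The Computational Price of Bag Size in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), a learner sees bags of $q$ feature-vectors, each bag carrying the label of one undisclosed primary instance. Gupta and Saket [UAI 2025] showed that linear regressors over $\mathbb R^d$ are learnable in polynomial time when the instances are Gaussian and the primary instance is uniformly random. Their sample bound grows with $q$, whereas exhaustive search needs only $O(d)$ bags for every $q$. We determine how many bags efficient learning requires. Under the circular learning with errors assumption that underlies fully homomorphic encryption, every polynomial-time learner, proper or improper, needs $q\,d^{1-o(1)}$ bags to improve on the zero predictor by any constant. Averaging succeeds with $O(qd)$ bags. More generally, the best squared correlation with the target that is efficiently attainable from $m$ bags is $\min\{1,(m+q)/(qd)\}$, up to a factor $d^{o(1)}$. The lower bound holds for all polynomial bag sizes, a uniformly random target, and noiseless labels given to any inverse-polynomial precision. The proof splits a random bag into a smooth half and a half that can be sampled under encryption. It then uses Hamiltonian dynamics on the posterior to embed a secret key in the target.

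## 1 INTRODUCTION

In supervised regression each feature-vector comes with its own label. In *multiple instance regression* (MIR), introduced by Ray and Page [2001], the feature-vectors are grouped into *bags*. A bag reveals the label of one *primary* instance without saying which instance that is. This happens, for example, when a purchase can be attributed to a set of clicks but not to a single click. The goal is still to predict the labels of individual feature-vectors.

Fitting a linear regressor to arbitrary bags is NP-hard, even approximately [Ray and Page, 2001, Chauhan et al., 2024]. Gupta and Saket [2025] showed that random bags behave differently. If a bag consists of $q$ independent standard Gaussian vectors in $\mathbb R^d$ and its primary instance is uniformly random, then a corrected least-squares estimator reaches constant error from $O(dq^2\log q)$ bags.

This leaves open what bagging really costs. Least squares uses only the weak correlation between a label and the instances of its bag. But every bag also contains an exact linear equation, and exhaustive search exploits this to learn from $O(d)$ bags, however large they are. Methods that try to identify the primary instances, starting with that of Ray and Page, aim to use the same information. Can any efficient method do so before averaging already works?

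**Our Contributions.** We show that, up to a factor $d^{o(1)}$ and under a standard cryptographic assumption, the answer is no. Polynomial-time learning needs $q\,d^{1-o(1)}$ bags (Theorem 1.1). Averaging uses $O(qd)$ bags and exhaustive search uses $O(d)$ (Theorem 1.2). Thus bags of size $q$ cost a factor of about $q$, and this cost is entirely computational.

The lower bound applies to all polynomial-time algorithms, and it is tight in $d$, $q$ and the number of bags simultaneously. It concerns the random bag distribution of Gupta and Saket itself. No part of the data is chosen adversarially.

**Previous Related Work.** Wang et al. [2008] studied reductions of MIR to ordinary regression, including regression on bag averages. Chauhan et al. [2024] proved generalization bounds for random bags. Their hardness result concerns proper learning on worst-case bags. Statistical guarantees are also known for label proportions [Busa-Fekete et al., 2025] and attribution sets [Applebaum et al., 2026]. We know of no earlier computational lower bound for Gaussian MIR with a uniformly random primary instance.

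The closest lower bounds concern regression in which a small fraction of the examples is exact. For oblivious contamination with inlier rate $\alpha$, Diakonikolas et al. [2025] proved a statistical query lower bound of $\tilde\Omega(\sqrt d/\alpha^2)$, and conjectured that the dependence on $d$ should be linear. Compton and Schramm [2026] proved a statistical query lower bound for a related planted regression problem. These results cover a restricted class of algorithms. Their models also lack the promise that every bag contains exactly one inlier.

Gaussians concentrated near parallel hyperplanes were used for lower bounds by Diakonikolas et al. [2017]. Bruna et al. [2021] based their hardness on lattice problems, and Gupte et al. [2022] derived it from learning with errors (LWE) [Regev, 2009]. We use the Gaussian lifting step of Gupte et al. We also use bootstrapped homomorphic evaluation [Gentry, 2009] and Hamiltonian Monte Carlo on the sphere [Duane et al., 1987, Byrne and Girolami, 2013].

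### 1.1 PROBLEM DEFINITION

**Bag Distribution.** Let $\mathbf r\in\mathbb R^d$ be a unit vector. A sample from $\mathcal D_{\rm bag}(\mathbf r,q)$ consists of independent $\mathbf x_1,\dots,\mathbf x_q\sim N(\mathbf 0,\mathbf I)$ and the label $y=\mathbf r^{\mathsf T}\mathbf x_J$, where $J$ is uniform in $[q]$ and is not revealed.

A learner with *label precision* $b$ receives $m$ independent bags, with labels rounded down to multiples of $2^{-b}$. It may read the feature-vectors to any polynomial number of bits. The error of a hypothesis $h$ is
$$\mathrm{err}_2(\mathbf r,h):=\mathbb E_{\mathbf x\sim N(\mathbf 0,\mathbf I)}\big[(h(\mathbf x)-\mathbf r^{\mathsf T}\mathbf x)^2\big].$$
The zero hypothesis has error $1$.

**Circular LWE.** The secret is a vector $\mathbf s\in\{-n,\dots,n\}^n$ with $s_n=1$. Let $\beta_1,\dots,\beta_N$ be the binary digits of the numbers $s_j+n$, so that $N=O(n\log n)$. An *encryption* of $\mu\in\mathbb Z_Q$ is a vector $\mathbf c\in\mathbb Z_Q^n$ whose first $n-1$ coordinates are uniform and which satisfies
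$$\mathbf c^{\mathsf T}\mathbf s=\mu+e \pmod Q,$$
where $e$ is a random error with $|e|\le n$. Encryptions of zero are ordinary LWE samples.

In the *circular LWE problem* one is given independent encryptions of zero, together with encryptions of $2^k\beta_is_j$ for all $i\le N$, $j\le n$ and $0\le k<\log_2Q$. The task is to find $\mathbf s$.

**Assumption 1.** *There are distributions for the secret and the errors such that, for every polynomially bounded modulus $Q$, polynomial-size circuits solve circular LWE with probability $o(1)$.*

The *subexponential form* of the assumption asserts the same for moduli and circuit sizes up to $2^{n^\delta}$, for some constant $\delta\in(0,1)$.

The usual choice of distributions is a truncated discrete Gaussian of width about $\sqrt n$. The additional ciphertexts amount to an encryption of the key under itself in the scheme of Gentry et al. [2013]. Assumption 1 is a key-recovery form of the circular security used for fully homomorphic encryption; see Hsieh et al. [2023] and Micciancio and Vaikuntanathan [2024]. It is not known to follow from plain LWE.

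### 1.2 OUR RESULTS

Our main theorem bounds what an efficient learner can extract from $m$ bags.

**Theorem 1.1.** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$. Let $q$, $m$ and $2^b$ be bounded by arbitrary polynomials in $d$, and let $\mathbf r$ be a uniformly random unit vector. If a polynomial-time learner with label precision $b$ receives $m$ bags from $\mathcal D_{\rm bag}(\mathbf r,q)$ and outputs a unit vector $\hat{\mathbf r}$, then with probability $1-o(1)$,*
$$(\hat{\mathbf r}^{\mathsf T}\mathbf r)^2\le d^{\epsilon}\cdot\frac{m+q}{qd}.\tag{1}$$
*In particular, if $m\le q\,d^{1-\epsilon}$ and $c>0$ is constant, a polynomial-time learner outputs an efficiently evaluable hypothesis $h$ with $\mathrm{err}_2(\mathbf r,h)\le1-c$ only with probability $o(1)$.*

*Under the subexponential form of Assumption 1, the factor $d^\epsilon$ in (1) can be replaced by $\mathrm{polylog}(d)$. Alternatively, (1) then holds with precision $b=d^{c'}$, for some $c'=c'(\epsilon,\delta)>0$.*

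The next theorem supplies the bounds for comparison. Both parts are elementary.

**Theorem 1.2.** *Let $\mathbf r$ be any unit vector.*

*(a) For any $b\geq0$, a linear-time estimator $\tilde{\mathbf r}$ satisfies $\mathbb E\|\tilde{\mathbf r}-\mathbf r\|^2\le 2qd/m$. If $m\geq200q$, then with probability at least $0.9$ its normalization has squared correlation $\Omega(\min\{1,m/(qd)\})$ with $\mathbf r$.*

*(b) If $\varepsilon\in(0,1)$ and $b\geq2\log_2(q/\sqrt\varepsilon)+12$, then exhaustive search attains error at most $\varepsilon$ from $8d$ bags with probability at least $0.99$.*

**Discussion of Our Results.** For $m<200q$, a random guess has squared correlation of order $1/d$. Together with Theorem 1.2(a), this shows that (1), capped at $1$, is tight up to the factor $d^\epsilon$ for every $m$.

The gap can be an arbitrarily large polynomial. For example, let $q=d^{10}$. Then $8d$ bags determine the target to high accuracy, but with $d^{10}$ bags an efficient learner does barely better than guessing.

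The estimator in Theorem 1.2(a) reads only the sign of each label. So for reaching constant error, all the remaining bits of the labels save an efficient learner at most a factor $d^{o(1)}$. This applies in particular to EM, pruning and neural methods for MIR, whenever they run in polynomial time.

Theorem 1.1 does not cover labels of unlimited precision. The precision it does cover includes that required by Theorem 1.2(b), so the separation holds within one model.

### 1.3 OUR TECHNIQUES

We must generate bags for a target $\mathbf r$ that encodes an unknown key $\mathbf s$. There are three obstacles.

**Exactly one primary instance.** LWE samples can be turned into Gaussian vectors whose projection on $\mathbf r$ lies near a *comb* $y+\mathbb Z/\theta$. Such a vector occasionally lands on the tooth $y$, which we call a *hit*. We choose a fresh random frequency $\theta$ for every vector. This smears out all teeth except $y$. We then keep drawing comb vectors until the first hit and draw ordinary Gaussians afterwards. The reduction cannot see when the hit occurs, so it makes this switch under encryption.

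**The missing signal.** The vectors drawn before the hit avoid a neighbourhood of $y$. This cancels the correlation that averaging relies on, so the result is not yet an MIR bag. We repair it with a second, independent half of the bag, whose density depends smoothly on $\mathbf r$. After shuffling, a telescoping identity shows that the union has the MIR distribution up to negligible error.

**Planting the smooth half.** The reduction cannot sample smooth halves at will for a fixed secret target, since averaging many of them would reveal it. Instead it samples them for a known decoy $\mathbf r_0$, and afterwards defines $\mathbf r$ as another draw from the posterior. Under encryption, it runs Hamiltonian dynamics from $\mathbf r_0$ with an initial velocity that encodes $\mathbf s$. These dynamics preserve the posterior.

The smooth halves have Fisher information about $m/q$ per direction. Consequently the trajectory deviates from a great circle by only about $\sqrt{m/(qd)}$. After a quarter turn, $\mathbf r$ lies this close to the direction of the initial velocity. Any learner with larger correlation therefore reveals the key. This is where the threshold $qd$ comes from.

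## 2 PRELIMINARIES

In Sections 2 and 3 we assume that $n$ is sufficiently large and that
$$2^bmqd\le e^n,\qquad Q\geq(2^bmqn)^{12}.\tag{2}$$
The symbols $C$ and $O(\cdot)$ hide absolute constants. A quantity is *negligible*, written $\mathrm{negl}$, if it is $e^{-\Omega(n^2)}$. By (2), it stays negligible when multiplied by any fixed power of $mqd$. Distances between measures are in total variation. We describe algorithms using real numbers and discuss finite precision in Appendix B.

Set
$$\Gamma:=n^3,\qquad \alpha:=n^{-4},\qquad \sigma:=\frac{2^{-b}}{n^4m},\qquad \eta^2:=n^{20}\,\frac{m+q}{qd}.$$
Let $\phi_k$ be the standard Gaussian density on $\mathbb R^k$, let $u_\sigma$ be the uniform density on $[-\sigma,\sigma]$, and let $\psi:=\phi_1*u_\sigma$.

We will simulate bags with *perturbed labels* $y=\mathbf r^{\mathsf T}\mathbf x_J+\xi$, where $\xi\sim u_\sigma$. These labels have density $\psi$. A standard Gaussian lies within $\sigma$ of $2^{-b}\mathbb Z$ with probability at most $4\sigma2^b$. Hence the probability that the perturbation changes any of the $m$ rounded labels is at most $4/n^4$.

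### 2.1 TOOLS FROM LATTICE CRYPTOGRAPHY

The first lemma is standard bootstrapping. Appendix A gives a proof.

**Lemma 2.1.** *Given a circular LWE instance and a Boolean circuit $F$ from the bits of $\mathbf s$ to $\mathbb Z_Q$, one can compute in time $\mathrm{poly}(|F|,Q)$ a vector $\mathbf c\in\mathbb Z_Q^n$ with $\mathbf c^{\mathsf T}\mathbf s=F(\mathbf s)+e$ and $|e|\le n^4\log^2Q$. Its first $n-1$ coordinates are uniform and independent of everything generated earlier.*

The second is the lifting step of Gupte et al. [2022].

**Lemma 2.2.** *Let $\tau\geq n$, and let $\mathbf t\in\mathbb R^n/\mathbb Z^n$ have density $f$. Choose $\boldsymbol\zeta\in(\mathbf t+\mathbb Z^n)/\tau$ with probability proportional to $\phi_n(\boldsymbol\zeta)$. Then $\boldsymbol\zeta$ has density $(1\pm\mathrm{negl})\,\phi_n(\boldsymbol\zeta)f(\tau\boldsymbol\zeta)$.*

*Proof.* The density is $\phi_n(\boldsymbol\zeta)f(\tau\boldsymbol\zeta)$ divided by $\tau^{-n}\sum_{\mathbf k\in\mathbb Z^n}\phi_n(\boldsymbol\zeta+\mathbf k/\tau)$. By Poisson summation, the divisor is $(1\pm3e^{-2\pi^2\tau^2})^n$. □

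### 2.2 COMBS WITH A RANDOM FREQUENCY

Let $\rho$ be the density of $\Gamma+U_1+\dots+U_{n^2}$, where the $U_i$ are independent and uniform on $[0,n]$. It is supported on $[\Gamma,2\Gamma]$ and bounded by $1/n$. Define
$$\lambda:=\mathbb E_{\theta\sim\rho}[1/\theta]\geq\frac1{2n^3},\qquad g(t):=\frac1{|t|}\sum_{k\geq1}\rho\Big(\frac k{|t|}\Big),\qquad \kappa:=(1-g)*u_\sigma,$$
with $g(0):=0$.

Call a label $y$ *central* if $q\psi(y)\geq n^{11}$, and a *tail* label otherwise. A central label has $\psi(y)\geq e^{-n}$, and therefore $|y|\le2\sqrt n$.

Fix a unit vector $\mathbf r$ and a label $y$. Write $z=\mathbf r^{\mathsf T}\mathbf x$ and $p:=\lambda\psi(y)$. Let $\mathsf G:=N(\mathbf 0,\mathbf I_d)$, and define three measures by their densities with respect to $\mathsf G$:
$$\mathsf P:\ \frac{u_\sigma(z-y)}{\psi(y)},\qquad \mathsf K:\ \frac{\kappa(z-y)}p,\qquad \mathsf C_\theta:\ \frac1\theta\sum_{k\in\mathbb Z}u_\sigma\Big(z-y-\frac k\theta\Big).$$
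Here $\mathsf P$ is the law of the primary instance given the perturbed label $y$, the measure $\mathsf K$ is signed, and $\mathsf C_\theta$ is the comb.

**Lemma 2.3.** *We have*
$$\mathbb E_{\theta\sim\rho}\,\mathsf C_\theta=p\mathsf P+(\mathsf G-p\mathsf K),\tag{3}$$
*where $p\mathsf P$ is the contribution of the tooth $k=0$. Further, $\kappa\le1$, and $|\kappa^{(j)}|\le Cn^{2+5j}$ for $j=0,1,2$. If $y$ is central, then $\mathsf K(\mathbb R^d)=1\pm\mathrm{negl}$, and for $z\sim N(0,1)$,*
$$\mathbb E\,\kappa(z-y)^2\le Cn^3\psi(y),\qquad\mathbb E\,\kappa'(z-y)^2\le Cn^{13}\psi(y).\tag{4}$$

*Proof.* The tooth $k=0$ contributes the density $\lambda u_\sigma(z-y)$. For $k\geq1$ and any bounded $f$, the substitution $t=k/\theta$ gives
$$\mathbb E\big[\theta^{-1}f(k/\theta)\big]=\int_0^\infty t^{-1}\rho(k/t)f(t)\,dt.$$
Negative $k$ are symmetric. So the other teeth together contribute $(g*u_\sigma)(z-y)=1-\kappa(z-y)$. This proves (3), and $\kappa\le1$ because $g\geq0$.

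The function $g$ vanishes for $|t|\le1/(2\Gamma)$, and its defining sum has at most $2\Gamma|t|$ nonzero terms. Hence $g\le2n^2$. We also have $|\rho^{(j)}|\le2^jn^{-1-j}$ for $j\le2$. Each differentiation of $t^{-1}\rho(k/t)$ therefore multiplies its bound by at most $C|t|^{-1}(1+\Gamma/n)\le Cn^5$. This gives the bounds on $\kappa^{(j)}$.

Poisson summation gives, for $t\neq0$,
$$g(t)=\sum_{k\in\mathbb Z}\hat\rho(kt),\qquad\hat\rho(t)=e^{-3\pi i\Gamma t}\Big(\frac{\sin\pi nt}{\pi nt}\Big)^{n^2}.$$
This series and its termwise derivative show that $g-1$ and $g'$ are negligible for $|t|\geq1/n$. Thus $\kappa$ and $\kappa'$ are negligible for $|t|\geq2/n$. For central $y$, the bound $|y|\le2\sqrt n$ gives $\Pr[|z-y|\le2/n]\le C\psi(y)/n$. This proves (4).

Finally, $\mathsf C_\theta$ has mass $\theta^{-1}\sum_k\psi(y+k/\theta)$, which is $1\pm\mathrm{negl}$ by Poisson summation. Taking masses in (3) and using $p\geq e^{-2n}$ gives $\mathsf K(\mathbb R^d)=1\pm\mathrm{negl}$. □

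## 3 PROOF OF THEOREM 1.1

We first define the two halves of a bag with central label $y$. Let $q_1:=\lfloor q/2\rfloor$ and $q_2:=q-q_1$.

**The smooth half.** Fix a piecewise polynomial $C^2$ function $w:\mathbb R\to[1/4,2]$ that has bounded first and second derivatives and satisfies $w(t)=t$ on $[1/2,3/2]$. Put
$$W(\mathbf r):=\frac1{q_1p}\sum_{j=1}^{q_1}\kappa(\mathbf r^{\mathsf T}\mathbf x_j-y).$$
Let $\mathsf S_{\mathbf r,y}$ be the distribution with density proportional to $w(W(\mathbf r))$ with respect to $\mathsf G^{\otimes q_1}$. This density is at most $8$. By rotation invariance, its normalizing constant does not depend on the unit vector $\mathbf r$. When $\mathbf r$ is known, it can be sampled by rejection.

**The comb half.** Let $\mathsf M:=\mathsf G-\alpha p\mathsf K$, which is nonnegative because $\kappa\le1$. Put
$$\mathsf F_{\mathbf r,y}:=\sum_{t=0}^{q_2-1}\mathsf M^{\otimes t}\otimes(\alpha p\mathsf P)\otimes\mathsf G^{\otimes(q_2-1-t)}.\tag{5}$$
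We will see that this measure has mass $1\pm\mathrm{negl}$. Sampling from it means sampling from its normalization.

> **Algorithm 1: Key recovery from an MIR learner**
>
> **Input:** a circular LWE instance and a learner $\mathcal A$.
>
> 1. Sample a uniform unit vector $\mathbf r_0$ and independent labels $y_1,\dots,y_m\sim\psi$. For each central $y_i$, sample a smooth half from $\mathsf S_{\mathbf r_0,y_i}$. For each tail $y_i$, sample $\mathbf x_i^*\sim\mathsf P_{\mathbf r_0,y_i}$ and record $z_i:=\mathbf r_0^{\mathsf T}\mathbf x_i^*$. Let $\mathcal T$ be all these data except $\mathbf r_0$. Abort if there are more than $d/4$ tail labels, or if a smooth half contains a vector of norm greater than $d$.
> 2. Let $\mathcal E$ be the orthogonal complement of the vectors $\mathbf x_i^*$. Sample a uniform $d\times n$ matrix $\mathbf V$ with orthonormal columns in $\mathcal E\cap\mathbf r_0^\perp$. Construct the circuit of Lemma 3.3, which maps $\mathbf s$ to a unit vector $\mathbf r$.
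> 3. For each central $y_i$, generate a comb half for $(\mathbf r,y_i)$ by Lemma 3.4, and join it to the smooth half. For each tail $y_i$, join $\mathbf x_i^*$ to $q-1$ fresh Gaussians.
> 4. Shuffle each bag, round its label, and run $\mathcal A$ to obtain a unit vector $\hat{\mathbf r}$.
> 5. Divide $\mathbf V^{\mathsf T}\hat{\mathbf r}$ by its last coordinate and output the nearest integer vector.

The algorithm never sees $\mathbf r$. The following guarantee is unconditional.

**Theorem 3.1.** *Assume (2). Suppose that, for a uniformly random target $\mathbf r$, the learner $\mathcal A$ uses $m$ bags with label precision $b$ and attains*
$$(\hat{\mathbf r}^{\mathsf T}\mathbf r)^2\geq n^{23}\,\frac{m+q}{qd}\tag{6}$$
*with probability $P_{\mathcal A}$. Then for every secret $\mathbf s$, Algorithm 1 outputs $\mathbf s$ with probability at least $P_{\mathcal A}-O(1/n)$. It calls $\mathcal A$ once and otherwise runs in time $\mathrm{poly}(d,Q)$.*

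We may assume that the right side of (6) is at most $1$. Then $\eta^2\le n^{-3}$ and $d\geq n^{23}$. Fix $\mathbf s$, and define
$$\mathbf a:=\mathbf V\mathbf s/\|\mathbf s\|,\qquad\mathcal U:=\mathrm{range}(\mathbf V)\cap\mathbf a^\perp.$$
We need three lemmas, which are proved in the next three subsections.

**Lemma 3.2.** *Let $y$ be central. Then $\mathsf F_{\mathbf r,y}$ has mass $1\pm\mathrm{negl}$. The shuffled union of independent samples from $\mathsf S_{\mathbf r,y}$ and $\mathsf F_{\mathbf r,y}$ is within negligible distance of a bag for $\mathbf r$ conditioned on the perturbed label $y$.*

**Lemma 3.3.** *Step 1 aborts with probability $O(1/n)$. Otherwise one can efficiently construct, without knowing $\mathbf s$, a circuit mapping $\mathbf s$ to a unit vector $\mathbf r\perp\mathcal U$ such that:*

*(i) given $\mathcal T$, the law of $(\mathcal U,\mathbf r)$ is within $O(1/n)$ of the law of $(\mathcal U,\mathbf r_0)$;*

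*(ii) $\|\mathbf r-\mathbf a\|\le n\eta$ with overall probability $1-O(1/n)$.*

**Lemma 3.4.** *Fix an outcome of Steps 1 and 2 with $\mathbf r^{\mathsf T}\mathbf a\geq1/2$. Using the circular LWE instance, one can efficiently generate comb halves whose joint law is within $O(1/n)$ of independent samples from $\mathsf F_{\mathbf r,y_i}$.*

*Proof.* (of Theorem 3.1) Modify the experiment twice. First draw the comb halves directly from $\mathsf F_{\mathbf r,y_i}$. Then replace $\mathbf r$ by $\mathbf r_0$. By Lemmas 3.3 and 3.4, these modifications change the law of $(\mathbf r,\mathcal U,\hat{\mathbf r})$ by $O(1/n)$.

In the modified experiment, the target is uniform and the labels are independent draws from $\psi$. The tail bags have the correct conditional law by construction, and the central bags have it up to negligible error by Lemma 3.2. Allowing for an abort and for the label perturbation, (6) holds with probability at least $P_{\mathcal A}-O(1/n)$.

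In the same experiment, given $(\mathcal T,\mathbf r_0)$, the subspace $\mathcal U$ is independent of $\hat{\mathbf r}$. It is a uniform $(n-1)$-dimensional subspace of a space of dimension at least $d/2$. Writing $\Pi$ for orthogonal projection, we get $\mathbb E\|\Pi_{\mathcal U}\hat{\mathbf r}\|^2\le2n/d$.

Apply Markov's inequality, return to the real experiment, and use Lemma 3.3(ii). With probability at least $P_{\mathcal A}-O(1/n)$,
$$|\hat{\mathbf r}^{\mathsf T}\mathbf r|\geq2n\eta,\qquad\|\Pi_{\mathcal U}\hat{\mathbf r}\|\le n/\sqrt d,\qquad\|\mathbf r-\mathbf a\|\le n\eta.$$
On this event $|\hat{\mathbf r}^{\mathsf T}\mathbf a|\geq n\eta\geq n^{11}/\sqrt d$. Also,
$$\mathbf V^{\mathsf T}\hat{\mathbf r}=(\hat{\mathbf r}^{\mathsf T}\mathbf a)\frac{\mathbf s}{\|\mathbf s\|}+\mathbf V^{\mathsf T}\Pi_{\mathcal U}\hat{\mathbf r}.$$
Since $\|\mathbf s\|\le n^{3/2}$, this is a nonzero multiple of a vector within $n^{-8}$ of $\mathbf s$. As $s_n=1$ and $|s_j|\le n$, Step 5 returns $\mathbf s$. □

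*Proof.* (of Theorem 1.1) Take $n=\lfloor d^{\epsilon/23}\rfloor$. Then (2) holds with $Q=\mathrm{poly}(n)$, and Algorithm 1 runs in time $\mathrm{poly}(n)$. If (1) failed with probability bounded away from zero for infinitely many $d$, Theorem 3.1 would contradict Assumption 1.

Under the subexponential form, take $n=\lceil(\log d)^{2/\delta}\rceil$ to obtain the polylogarithmic factor. Alternatively, keep the first choice of $n$ and allow any $b\le n^{\delta/2}$. In both cases the modulus and the running time are at most $2^{n^\delta}$.

Finally, suppose $\mathrm{err}_2(\mathbf r,h)\le1-c$, and let $\mathbf h:=\mathbb E[h(\mathbf x)\mathbf x]$. Bessel's inequality gives $\|\mathbf h-\mathbf r\|^2\le1-c$. Hence $\mathbf h^{\mathsf T}\mathbf r\geq c/2$ and $\|\mathbf h\|\le2$. Since $\mathbb Eh^2\le4$, restricting the expectation to $\|\mathbf x\|\le R$ changes $\mathbf h$ by $O(d/R)$ and leaves a random vector with second moment at most $4R^2$. So polynomially many evaluations of $h$ estimate $\mathbf h$ within $c/4$ with probability $1-o(1)$. This yields a unit vector with constant correlation with $\mathbf r$. When $m\le qd^{1-\epsilon}$, inequality (1) with $\epsilon/2$ shows that this can happen only with probability $o(1)$. □

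### 3.1 PROOF OF LEMMA 3.2

Under $\mathsf G^{\otimes q_1}$, the variable $W$ is a sum of independent terms, and its mean is $\mathsf K(\mathbb R^d)=1\pm\mathrm{negl}$. Centrality gives $q_1p\geq n^8/6$, so each term is $O(n^{-6})$. By (4),
$$\mathrm{Var}(W)\le\frac{Cn^9}{q\psi(y)}\le Cn^{-2}.$$
Bernstein's inequality shows that $W\in[1/2,3/2]$ except with negligible probability. Also $|W|\le e^{O(n)}$ always. Hence $\mathsf S_{\mathbf r,y}$ is within negligible distance of the signed measure $W\cdot\mathsf G^{\otimes q_1}$.

Write juxtaposition for the tensor product of measures followed by a uniform shuffle. This product is commutative, associative and bilinear. In this notation $W\cdot\mathsf G^{\otimes q_1}=\mathsf K\mathsf G^{q_1-1}$. Since $\alpha p\mathsf K=\mathsf G-\mathsf M$, its product with (5) telescopes:
$$\begin{aligned}\mathsf K\mathsf G^{q_1-1}\sum_{t=0}^{q_2-1}\mathsf M^t(\alpha p\mathsf P)\mathsf G^{q_2-1-t}&=\mathsf P\mathsf G^{q_1-1}(\mathsf G-\mathsf M)\sum_{t=0}^{q_2-1}\mathsf M^t\mathsf G^{q_2-1-t}\\&=\mathsf P\mathsf G^{q-1}-\mathsf P\mathsf G^{q_1-1}\mathsf M^{q_2}.\end{aligned}\tag{7}$$
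The first term is exactly the law of a bag given its perturbed label. The second has mass at most $(1-\alpha p/2)^{q_2}\le e^{-n^4/12}$. Taking masses in (7) also shows that $\mathsf F_{\mathbf r,y}$ has mass $1\pm\mathrm{negl}$. □

### 3.2 PROOF OF LEMMA 3.3

**Tail labels.** Let $k$ be the number of tail labels, and let $\mathbf z\in\mathbb R^k$ collect their values $z_i$. Splitting the integral at $|y|=2\sqrt n$ gives
$$\int_{\rm tail}(1+y^2)\psi(y)\,dy\le Cn^{3/2}\cdot\frac{n^{11}}q+Ce^{-n}\le\frac{Cn^{13}}q.$$
Therefore $\mathbb E[k+\|\mathbf z\|^2]\le C\eta^2d$, and $\Pr[k>d/4]=O(\eta^2)$. The smooth halves have densities at most $8$, so they contain a vector longer than $d$ with negligible probability. This proves the bound on aborting.

Write
$$\mathbf r_0=\mathbf r_*+\varrho\,\boldsymbol\omega_0,\qquad\mathbf r_*:=\Pi_{\mathcal E^\perp}\mathbf r_0,\qquad\varrho:=\sqrt{1-\|\mathbf r_*\|^2},$$
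where $\boldsymbol\omega_0$ is a unit vector in $\mathcal E$. If $\mathbf X$ has rows $\mathbf x_i^*$, then $\mathbf r_*=\mathbf X^{\mathsf T}(\mathbf X\mathbf X^{\mathsf T})^{-1}\mathbf z$. So $\mathbf r_*$ is determined by $\mathcal T$.

Given $\mathbf z$, we can write $\mathbf X\mathbf X^{\mathsf T}=\mathbf z\mathbf z^{\mathsf T}+\mathbf Y\mathbf Y^{\mathsf T}$, where $\mathbf Y$ is a $k\times(d-1)$ standard Gaussian matrix. Hence $\|\mathbf r_*\|^2\le\mathbf z^{\mathsf T}(\mathbf Y\mathbf Y^{\mathsf T})^{-1}\mathbf z$. The inverse Wishart matrix has mean $\mathbf I/(d-k-2)$, so
$$\mathbb E\big[\|\mathbf r_*\|^2\,\mathbf 1\{k\le d/4\}\big]\le C\eta^2.\tag{8}$$

**The posterior.** The labels and the values $z_i$ are independent of $\mathbf r_0$. Given them, the joint law of $\mathbf r_0$ and the $\mathbf x_i^*$ is invariant under orthogonal maps. Given also the $\mathbf x_i^*$, the vector $\boldsymbol\omega_0$ is therefore uniform on the unit sphere of $\mathcal E$. The smooth halves multiply this law by their likelihood. Thus, given $\mathcal T$, the density of $\boldsymbol\omega_0$ is proportional to $e^{L(\boldsymbol\omega)}$, where
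$$L(\boldsymbol\omega):=\ell(\mathbf r_*+\varrho\boldsymbol\omega),\qquad\ell(\mathbf r):=\sum_{i\ \rm central}\log w(W_i(\mathbf r)).$$

Let $\mathbf x_{ij}$ be the vectors of the $i$th smooth half, and let $p_i:=\lambda\psi(y_i)$. Then
$$\Pi_{\mathbf r_0^\perp}\nabla\ell(\mathbf r_0)=\sum_{i,j}\frac{w'(W_i(\mathbf r_0))}{w(W_i(\mathbf r_0))}\cdot\frac{\kappa'(\mathbf r_0^{\mathsf T}\mathbf x_{ij}-y_i)}{q_1p_i}\,\Pi_{\mathbf r_0^\perp}\mathbf x_{ij}.$$
Given $\mathbf r_0$, the labels and all the values $\mathbf r_0^{\mathsf T}\mathbf x_{ij}$, the vectors $\Pi_{\mathbf r_0^\perp}\mathbf x_{ij}$ are independent standard Gaussians in $\mathbf r_0^\perp$. So all cross terms vanish in the expected squared norm. By (4) and the density bound $8$,
$$\mathbb E\|\Pi_{\mathbf r_0^\perp}\nabla\ell(\mathbf r_0)\|^2\le Cdm\int_{\rm central}\frac{n^{19}}{q\psi(y)}\,\psi(y)\,dy\le C\eta^2d^2.\tag{9}$$

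**A stationary starting point.** Fix $\mathcal T$ for which Step 1 does not abort. Let $\Sigma$ be the unit sphere of $\mathcal E\cap\mathcal U^\perp$. Its dimension is $D:=d-k-n\geq d/2$.

Without the weight $e^{L(\boldsymbol\omega_0)}$, the pair $(\boldsymbol\omega_0,\mathbf V)$ would be a uniform orthonormal frame in $\mathcal E$. Given $\mathcal U$, the pair $(\boldsymbol\omega_0,\mathbf a)$ would then be a uniform orthonormal pair in $\mathcal E\cap\mathcal U^\perp$. The weight depends only on $\boldsymbol\omega_0$. So given $(\mathcal T,\mathcal U)$, the point $\boldsymbol\omega_0$ has density proportional to $e^L$ on $\Sigma$, and $\mathbf a$ is a uniform unit tangent vector at that point.

The algorithm samples an independent $R\sim\chi_D$, and we set $\mathbf v_0:=R\mathbf a$. Given $(\mathcal T,\mathcal U)$, the pair $(\boldsymbol\omega_0,\mathbf v_0)$ then has law
$$\mathfrak m\propto e^{-H(\boldsymbol\omega,\mathbf v)}\,d\boldsymbol\omega\,d\mathbf v,\qquad H(\boldsymbol\omega,\mathbf v):=\tfrac12\|\mathbf v\|^2-L(\boldsymbol\omega),$$
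on the tangent bundle of $\Sigma$.

**The circuit.** Let $\mathbf g(\boldsymbol\omega)$ be the gradient of $L$ on $\Sigma$. We have $\|\mathbf x_{ij}\|\le d$, $1/p_i\le q$ and $n\le d$. By Lemma 2.3, there is a known integer $\Lambda=(mqd)^{O(1)}$, with $\Lambda\geq d$, that bounds both $\|\mathbf g\|$ and the second derivative of $L$ along unit-speed great circles. Put
$$T:=\Lambda^4,\qquad\Delta:=\frac{\pi}{2T\sqrt D}.$$

Given $\mathbf s$, the circuit computes $\mathbf a$ and $\mathcal U$. Starting from $(\boldsymbol\omega_0,\mathbf v_0)$, it performs $T$ rounds of two updates:

1. Replace $\mathbf v$ by $\mathbf v+\Delta\,\mathbf g(\boldsymbol\omega)$.
2. With $\boldsymbol\Omega:=\mathbf v\boldsymbol\omega^{\mathsf T}-\boldsymbol\omega\mathbf v^{\mathsf T}$, replace $(\boldsymbol\omega,\mathbf v)$ by $(e^{\Delta\boldsymbol\Omega}\boldsymbol\omega,\,e^{\Delta\boldsymbol\Omega}\mathbf v)$.

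Let $(\boldsymbol\omega_t,\mathbf v_t)$ be the state after $t$ rounds. The circuit outputs $\mathbf r:=\mathbf r_*+\varrho\boldsymbol\omega_T$. This is a unit vector orthogonal to $\mathcal U$.

**Proof of (i).** The first update translates each tangent space. The second is the geodesic flow for time $\Delta$. Both are bijections that preserve $d\boldsymbol\omega\,d\mathbf v$, the second by Liouville's theorem.

The event $R\le\Lambda$ has probability at least $1-1/d$. On this event all velocities have norm at most $2\Lambda$, since $T\Delta\le1$. In a round starting at $(\boldsymbol\omega,\mathbf v)$, Taylor expansion shows that $\frac12\|\mathbf v\|^2$ and $L$ each increase by
$$\Delta\,\mathbf v^{\mathsf T}\mathbf g(\boldsymbol\omega)+O(\Delta^2\Lambda^3).$$
So the total change of $H$ over any number of rounds is $O(T\Delta^2\Lambda^3)=O(1/\Lambda)$. By volume preservation, for every $t\le T$ and every measurable set $A$,
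$$\Pr\big[(\boldsymbol\omega_t,\mathbf v_t)\in A,\ R\le\Lambda\ \big|\ \mathcal T,\mathcal U\big]\le e^{C/\Lambda}\,\mathfrak m(A).\tag{10}$$
Hence the conditional law of $(\boldsymbol\omega_T,\mathbf v_T)$ is within $O(1/d)$ of $\mathfrak m$. This proves (i).

**Proof of (ii).** The second update leaves $\boldsymbol\Omega$ unchanged. The first changes it by $\Delta\|\mathbf g\|$ in operator norm. So every matrix $\boldsymbol\Omega$ that is used lies within $\Delta\sum_{t<T}\|\mathbf g(\boldsymbol\omega_t)\|$ of
$$\boldsymbol\Omega_0:=R(\mathbf a\boldsymbol\omega_0^{\mathsf T}-\boldsymbol\omega_0\mathbf a^{\mathsf T}).$$
Skew-symmetric matrices satisfy $\|e^{\mathbf A}-e^{\mathbf B}\|\le\|\mathbf A-\mathbf B\|$. Comparing the $T$ rotations one at a time gives
$$\|\boldsymbol\omega_T-e^{T\Delta\boldsymbol\Omega_0}\boldsymbol\omega_0\|\le T\Delta^2\sum_{t<T}\|\mathbf g(\boldsymbol\omega_t)\|.\tag{11}$$

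The tangent space of $\Sigma$ at $\boldsymbol\omega_0$ lies in $\mathbf r_0^\perp$, so $\|\mathbf g(\boldsymbol\omega_0)\|\le\|\Pi_{\mathbf r_0^\perp}\nabla\ell(\mathbf r_0)\|$. Restrict to the event that there is no abort and $R\le\Lambda$. By (9) and (10), the expectation of (11) over this event is at most
$$C(T\Delta)^2\eta d\le C\eta.$$

Next,
$$e^{T\Delta\boldsymbol\Omega_0}\boldsymbol\omega_0=\boldsymbol\omega_0\cos\frac{\pi R}{2\sqrt D}+\mathbf a\sin\frac{\pi R}{2\sqrt D}.$$
This point is within $\frac\pi2|R/\sqrt D-1|$ of $\mathbf a$, a distance with expectation $O(d^{-1/2})=O(\eta)$. Finally, $\|\mathbf r-\boldsymbol\omega_T\|\le2\|\mathbf r_*\|$, which has expectation $O(\eta)$ over the same event by (8). Markov's inequality proves (ii). □

### 3.3 PROOF OF LEMMA 3.4

Since $\mathbf r\perp\mathcal U$, we have
$$\mathbf V^{\mathsf T}\mathbf r=\mathbf s/\gamma,\qquad\text{where }\gamma:=\frac{\|\mathbf s\|}{\mathbf r^{\mathsf T}\mathbf a}\in[1,2n^{3/2}].\tag{12}$$
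Fix a central label $y$. We fill the $q_2$ slots of its comb half in order.

**One slot.** Sample independently $\tau$ uniform on $[n,n+2\Gamma]$, a coin $\upsilon$ uniform on $[0,1]$, a perturbation $\xi\sim u_\sigma$, and $\mathbf x^\perp\sim N(\mathbf 0,\mathbf I-\mathbf V\mathbf V^{\mathsf T})$. Put $\theta:=\gamma\tau$.

The slot is *active* if no earlier slot of this bag was a hit and $\upsilon<2\alpha\Gamma\gamma\rho(\theta)$. It is a *hit* if it is active and its output $\mathbf x$ satisfies $|\mathbf r^{\mathsf T}\mathbf x-y|\le1/(4\Gamma)$. Define, modulo $1$,
$$\mu:=\begin{cases}\theta\,(y-\xi-\mathbf r^{\mathsf T}\mathbf x^\perp)&\text{if the slot is active},\\ \xi/(2\sigma)&\text{otherwise}.\end{cases}$$

The algorithm does not know $\theta$, $\mu$, or which slots are active. However, each of these is computed from $\mathbf s$ by a polynomial-size circuit in which the algorithm's random choices and earlier outputs are hard-wired. The algorithm proceeds as follows.

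1. Apply Lemma 2.1 to the circuit for $\lfloor Q\mu\rfloor$, obtaining $\mathbf c$.
2. Form $\mathbf t\in\mathbb R^n/\mathbb Z^n$ from $\mathbf c/Q$ by adding independent noise to each coordinate. The noise is uniform on $[0,1/Q)$ in the first $n-1$ coordinates. In the last coordinate it is a variable $\nu$ uniform on $[-Q^{-1/2},Q^{-1/2}]$.
3. Lift $\mathbf t$ to $\boldsymbol\zeta$ by Lemma 2.2, and output $\mathbf x:=\mathbf x^\perp+\mathbf V\boldsymbol\zeta$.

**The law of one slot.** Condition on the earlier slots and on $\tau$, $\upsilon$ and $\mathbf x^\perp$. The first $n-1$ coordinates of $\mathbf t$ are uniform and independent of $(\xi,\nu)$. Since $s_n=1$, the last coordinate is determined by
$$\mathbf t^{\mathsf T}\mathbf s=\mu+\nu+e'\pmod1,\qquad|e'|\le2n^4\log^2Q/Q,$$
where $e'$ does not depend on $\nu$.

Absorbing $e'$ into the uniform variable $\nu$ changes the law of $\mathbf t$ by at most $n^4\log^2Q/\sqrt Q$. Then absorbing $\nu$ into the uniform variable $\mu$ changes it by at most $1/(\sigma\sqrt Q)$. By (2), these errors sum to $O(1/n)$ over all of the at most $mq$ slots. We may therefore assume that $\mathbf t^{\mathsf T}\mathbf s=\mu$.

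In an inactive slot, $\mathbf t$ is then uniform. By Lemma 2.2, $\mathbf x$ has law $\mathsf G$ up to negligible error.

In an active slot, $\mathbf t$ has density
$$f(\mathbf t)=\sum_{k\in\mathbb Z}u_{\theta\sigma}\big(\mathbf t^{\mathsf T}\mathbf s-\theta(y-\mathbf r^{\mathsf T}\mathbf x^\perp)-k\big).$$
By (12), $\tau\boldsymbol\zeta^{\mathsf T}\mathbf s=\theta\,\mathbf r^{\mathsf T}\mathbf V\boldsymbol\zeta$. Hence
$$f(\tau\boldsymbol\zeta)=\frac1\theta\sum_{k\in\mathbb Z}u_\sigma\Big(\mathbf r^{\mathsf T}\mathbf x-y-\frac k\theta\Big).$$
Averaging over $\mathbf x^\perp$, Lemma 2.2 shows that $\mathbf x$ has law $\mathsf C_\theta$ up to negligible error.

**The law of the half.** The frequency $\theta$ has density $1/(2\Gamma\gamma)$ on an interval containing $[\Gamma,2\Gamma]$. Also $2\alpha\Gamma\gamma\rho(\theta)\le4/\sqrt n\le1$. So before the first hit, a slot is active with probability $\alpha$, and its frequency then has density $\rho$. By (3), its output has law
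$$(1-\alpha)\mathsf G+\alpha\,\mathbb E_\theta\mathsf C_\theta=\alpha p\mathsf P+\mathsf M.$$
Since $\sigma\le1/(8\Gamma)$ and $1/\theta\geq1/(2\Gamma)$, a hit occurs exactly when an active slot lands on the tooth $k=0$. Thus hits contribute $\alpha p\mathsf P$ and non-hits contribute $\mathsf M$. After a hit, every slot has law $\mathsf G$.

Summing over the position of the hit gives (5). The case of no hit has negligible mass, as shown in Section 3.1. Different bags use fresh randomness, and the analysis held conditionally on all earlier slots. This proves the lemma. □

## 4 PROOF OF THEOREM 1.2

**Part (a).** We use a one-bit variant of regression on bag averages. With the convention $\mathrm{sgn}(0)=1$, rounding down preserves signs. Let
$$\tilde{\mathbf r}:=\sqrt{\frac\pi2}\cdot\frac1m\sum_{i=1}^m\mathrm{sgn}(y_i)\sum_{j=1}^q\mathbf x_{ij}.$$
Only the primary instance is correlated with the label, so $\mathbb E\tilde{\mathbf r}=\mathbf r$. The sum of a bag has law $N(\mathbf 0,q\mathbf I)$. Hence $\tilde{\mathbf r}$ has variance at most $2q/m$ in every direction, which gives the error bound.

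If $m\geq200q$, Chebyshev's inequality gives $\tilde{\mathbf r}^{\mathsf T}\mathbf r\geq1/2$ with probability at least $0.96$. Markov's inequality gives $\|\tilde{\mathbf r}\|^2\le20(1+2qd/m)$ with probability at least $0.95$. Together these give the correlation bound.

**Part (b).** Let $t:=2^{-b}$, and take a $t$-net of the unit sphere of size at most $(3/t)^d$. Say that a bag with rounded label $y$ *agrees* with $\mathbf v$ if $|\mathbf v^{\mathsf T}\mathbf x_j-y|\le4t$ for some $j$. Output any net point that agrees with at least half of the $8d$ bags.

A net point within $t$ of $\mathbf r$ disagrees with a bag with probability at most $\Pr[|N(0,1)|>3]<0.003$. By Markov's inequality, it qualifies with probability at least $0.994$.

Now suppose $\|\mathbf v-\mathbf r\|^2>\varepsilon$. Each non-primary instance causes agreement with probability at most $4t$. The primary instance causes agreement only if $|(\mathbf v-\mathbf r)^{\mathsf T}\mathbf x_J|\le5t$, which has probability at most $4t/\sqrt\varepsilon$. So a bag agrees with probability at most $4qt/\sqrt\varepsilon\le\sqrt t/4$. Thus $\mathbf v$ qualifies with probability at most $2^{8d}(\sqrt t/4)^{4d}=t^{2d}$. A union bound over the net gives $(3t)^d<0.001$. □

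## 5 CONCLUSIONS

Under circular LWE, efficient linear MIR on random Gaussian bags takes $q\,d^{1\pm o(1)}$ bags, although $O(d)$ bags suffice statistically. Below this threshold, averaging attains the best efficiently achievable correlation up to a factor $d^{o(1)}$. Three questions remain open: whether plain LWE suffices, whether the threshold is $\Theta(qd)$ up to constant factors, and whether the lower bound persists for labels of unlimited precision.

## A PROOF OF LEMMA 2.1

The argument follows Brakerski and Vaikuntanathan [2014], Alperin-Sheriff and Peikert [2014], and Chillotti et al. [2020]. Call $\mathbf c^{\mathsf T}\mathbf s\bmod Q$ the *phase* of $\mathbf c$.

**Multiplying by a key bit.** Let $\mathbf k_{ijk}$ be the given encryption of $2^k\beta_is_j$. For a vector $\mathbf c$ with binary expansions $c_j=\sum_k2^kc_{jk}$, define $M_i(\mathbf c):=\sum_{j,k}c_{jk}\mathbf k_{ijk}$. Its phase is $\beta_i\,\mathbf c^{\mathsf T}\mathbf s$, up to an error of at most $e_0:=n^2\lceil\log_2Q\rceil$. Hence $\mathbf c^0+M_i(\mathbf c^1-\mathbf c^0)$ has the phase of $\mathbf c^{\beta_i}$, up to an error of at most $e_0$.

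**Branching programs.** Consider a branching program of length $l$ that reads bits of $\mathbf s$ and has outputs in $\mathbb Z_Q$. Assign $(0,\dots,0,\mu)$ to each terminal with output $\mu$, and apply the preceding selection rule backwards from the terminals. The phase at the start node is the program's output, up to an error of at most $le_0$.

**Circuits.** Represent the bits $0$ and $1$ by phases within $Q/8$ of $0$ and $\lfloor Q/2\rfloor$ respectively. The input bits $\beta_i$ are obtained from programs of length one. The phase of a known vector is an affine function of the $\beta_i$. So the bit it represents is computed by a program of length $N$ and width $Q$.

A binary gate on two represented bits is therefore computed by a program of length $2N$ and width $2Q$. The result has error at most $2Ne_0<Q/8$, so it is again a valid representation. In this way we evaluate $F$ gate by gate.

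Finally, convert the $k$th output bit to a phase near $0$ or $2^k$ with one more program. Add these vectors and a fresh encryption of zero. The total error is at most $\lceil\log_2Q\rceil Ne_0+n\le n^4\log^2Q$. The fresh encryption makes the first $n-1$ coordinates uniform and independent of the past. □

## B FINITE PRECISION

The reduction uses linear algebra, elementary functions, the Gaussian distribution function, and integrals of explicit piecewise Laurent polynomials. All of these can be evaluated to $P$ bits in time polynomial in $P$ and the other parameters. The same holds for sampling the continuous and discrete Gaussians involved.

Couple a $P$-bit implementation with the real-valued procedure. Outside an event of probability $O(1/n)$, all magnitudes, inverse denominators and condition numbers are at most $2^{\mathrm{poly}(d,Q)}$. Outside such an event, every comparison or rounding of a continuous random variable also has margin at least $2^{-\mathrm{poly}(d,Q)}$, and all rejection sampling ends within polynomially many trials. The procedure and its circuits perform polynomially many operations, so numerical errors grow by a factor of at most $2^{\mathrm{poly}(d,Q)}$. Taking $P=\mathrm{poly}(d,Q)$ large enough therefore changes the success probability in Theorem 3.1 by $O(1/n)$.
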